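\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\re}{\mathrm{Re}}

\begin{document}

\title{A short proof of the CLT for Fourier transforms of functional time series at almost every frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cerovecki and H\"ormann showed that the normalized discrete Fourier transform of a stationary, ergodic, square integrable and purely non-deterministic functional time series is asymptotically Gaussian at almost every frequency. We give a short proof, in which a telescoping sum and Fatou's lemma yield the martingale approximation, and the spectral density operator is a by-product. Asymptotic independence holds for pairs of these frequencies whose sum and difference avoid a countable set. This restriction cannot be dropped.
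\end{abstract}

\section{Introduction}

Let $(X_t\colon t\in\mathbb{Z})$ be a \emph{functional time series}, that is, a sequence of random elements of a separable Hilbert space $H$ (see \citealp{bosq}). Frequency domain methods for such data start from the discrete Fourier transform
$$
S_n(\theta)=\sum_{t=1}^n X_te^{-\ii t\theta},\qquad \theta\in[-\pi,\pi].
$$
\citet{pt} obtained a complex Gaussian limit for $S_n(\theta)/\sqrt n$ under summability conditions on the cumulants of all orders. \citet[Theorem~1]{ch} showed that, for almost every $\theta$, it suffices to have second moments and a \emph{purely non-deterministic} process in the following sense. We write $\mathcal{G}_t=\sigma(X_s\colon s\leq t)$ and $\mathcal{G}_{-\infty}=\bigcap_t\mathcal{G}_t$.

\begin{Assumption}\label{ass}
$(X_t)$ is strictly stationary and ergodic, and $E[X_0|\mathcal{G}_{-\infty}]$ vanishes almost surely.
\end{Assumption}

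For real valued processes this theorem is due to \citet{pw}, who used Carleson's theorem and the Hunt--Young maximal inequality. The proof of \citet{ch} applies their result to one-dimensional projections, and adds a construction of the spectral density operator and a tightness argument. \citet{cca} gave a simpler scalar proof, in the setting of $K$-systems, based on the Fej\'er--Lebesgue theorem; see also \citet[Lemma~1.4]{ccb}. \citet{pz} treated random fields. Recently \citet[Section~4]{bj} used vector valued Lebesgue points to handle smoothly weighted sums of Hilbert space valued fields with completely positive entropy. These proofs share a common plan. One sums a Fourier series whose coefficients are the martingale differences of the process, identifies the covariance of the sum with the spectral density, and then shows that at almost every $\theta$ the sum generates a martingale close to $S_n(\theta)$.

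In the proof below this series is never summed, and no spectral density has to be found in advance. At any frequency, the distance from $X_0$ to the martingale differences is at most the size of $E[X_0|\mathcal{G}_{-m}]$, for every $m$, if both are measured by the asymptotic standard deviation of the Fourier transform. One integration over $\theta$ shows that this distance vanishes almost everywhere. The argument is the same in every dimension. From harmonic analysis it needs only that the Fej\'er means of a scalar measure converge almost everywhere; the value of the limit plays no role.

Approximation in such a seminorm goes back to \citet{gordin}, for $\theta=0$. It was developed by \citet{zw}, who call the seminorm the plus norm and give a related criterion. The idea that Fej\'er means can replace Carleson's theorem is that of \citet{cca}, and truncated projection series also occur in \citet{pz}. Our treatment of the approximating martingale follows \citet{wu} and \citet{pw}; for the role of eigenvalues in that step see \citet{bp}. What we have not found in earlier work is the direct verification of Gordin's criterion by Fatou's lemma, and the recovery of the spectral density afterwards.

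The theorem is stated in Section~\ref{se:main}, with two corrections to the original formulation: one concerns a constant, the other the pairs of frequencies at which independence holds. Section~\ref{se:examples} contains two examples, and Section~\ref{se:proofs} the proof.

\section{Main result}\label{se:main}

We take $H$ to be complex, which covers real observations by complexification. The inner product is linear in its first argument, $(x\otimes y)(u)=\langle u,y\rangle x$, and $\|\cdot\|_{\mathcal{T}}$ is the trace norm. The norm of $L^2_H(\Omega)$ is $\nu_2(Y)=(E\|Y\|^2)^{1/2}$. For centered $Y$ we put $\Var(Y)=E[Y\otimes Y]$, so that $\|\Var(Y)\|_{\mathcal{T}}=\tr(\Var(Y))=\nu_2(Y)^2$. The autocovariance operators are $C_h=E[X_h\otimes X_0]$. A random element $N$ has the circularly-symmetric Gaussian law $\mathcal{CN}_H(0,\Gamma)$ if $\re\langle N,u\rangle\sim\mathcal{N}(0,\frac12\langle\Gamma(u),u\rangle)$ for all $u\in H$. Then $\Var(N)=\Gamma$.

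Only the law of the process matters, so we let the $X_t$ be the coordinates of $\Omega=H^{\mathbb{Z}}$. Composition with the shift defines a unitary operator $U$, on $L^2_H(\Omega)$ as well as on $L^2_{\mathbb{C}}(\Omega)$, with $U^tX_0=X_t$ and $UE[Y|\mathcal{G}_t]=E[UY|\mathcal{G}_{t+1}]$. Let
$$
\Lambda=\big\{\alpha\in\mathbb{R}\colon e^{\ii\alpha}\text{ is an eigenvalue of $U$ on $L^2_{\mathbb{C}}(\Omega)$}\big\}.
$$
This set is countable, since $L^2_{\mathbb{C}}(\Omega)$ is separable and eigenfunctions for distinct eigenvalues are orthogonal.

\begin{Theorem}\label{main}
Suppose that $X_0\in L^2_H(\Omega)$ and that Assumption~\ref{ass} holds. There are a set $M\subset[-\pi,\pi]$ of full Lebesgue measure and self-adjoint, non-negative definite operators $\mathcal{F}_\theta$ such that, for all $\theta\in M$,
$$
\frac{1}{\sqrt n}S_n(\theta)\stackrel{d}{\longrightarrow}\mathcal{CN}_H(0,2\pi\mathcal{F}_\theta).
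$$
In addition,
\begin{description}
\item[(I)] $\frac1nE[S_n(\theta)\otimes S_n(\theta)]\to2\pi\mathcal{F}_\theta$ in trace norm, for $\theta\in M$;
\item[(II)] $\frac1nE\|S_n(\theta)\|^2\to2\pi\,\tr(\mathcal{F}_\theta)<\infty$, for $\theta\in M$;
\item[(III)] $C_h=\int_{-\pi}^{\pi}\mathcal{F}_\theta\,e^{\ii h\theta}d\theta$ for all $h\in\mathbb{Z}$, as a Bochner integral in trace norm;
\item[(IV)] if $\theta_1,\ldots,\theta_r\in M$ and $\theta_j\pm\theta_k\notin\Lambda$ for $j\neq k$, then the vector $\frac{1}{\sqrt n}(S_n(\theta_1),\ldots,S_n(\theta_r))$ converges in distribution to a limit with independent components.
\end{description}
\end{Theorem}

Part {\bf (I)} is stronger than the weak operator convergence in \citet{ch}. Two further differences from that preprint are corrections. First, its limit is written $\mathcal{CN}_H(0,\pi\mathcal{F}_\theta)$. The constant consistent with {\bf (I)}, and with its Proposition~1, is $2\pi$; the real and imaginary parts of the limit of $\langle S_n(\theta),u\rangle/\sqrt n$ then each have variance $\pi\langle\mathcal{F}_\theta(u),u\rangle$.

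Second, independence is asserted there whenever $\theta\neq\theta'$. Read literally this is false, as $S_n(-\theta)=\overline{S_n(\theta)}$ for real data, and Example~2 shows that excluding $\theta'=-\theta$ is not enough. The proof there refers to \citet{pw}, whose statement is for almost all pairs. Part {\bf (IV)} contains that statement: for each $\theta\in M$ it applies to all but countably many $\theta'\in M$.

We now describe the set $M$. For $Y\in L^2_H(\Omega)$ define
$$
A_n^\theta Y=\frac{1}{\sqrt n}\sum_{t=1}^ne^{-\ii t\theta}U^tY,\qquad |Y|_\theta=\limsup_{n\to\infty}\nu_2(A_n^\theta Y).
$$
Thus $A_n^\theta X_0=S_n(\theta)/\sqrt n$, and $|\cdot|_\theta$ is a seminorm with values in $[0,\infty]$. With $R_m=E[X_0|\mathcal{G}_{-m}]$, the theorem will be proved for
\begin{equation}\label{M}
M=\Big\{\theta\in[-\pi,\pi]\colon \inf_{m\geq1}|R_m|_\theta=0\ \text{ and }\ 2\theta\notin\Lambda\Big\}.
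\end{equation}

\section{Examples}\label{se:examples}

\emph{Example 1: Bernoulli shifts.}\medskip

\noindent
Let $X_t=f(\varepsilon_t,\varepsilon_{t-1},\ldots)$ be centered and square integrable, with $(\varepsilon_t)$ i.i.d. The process is mixing and $\mathcal{G}_{-\infty}$ is trivial. So Assumption~\ref{ass} holds, $\Lambda=2\pi\mathbb{Z}$, and {\bf (IV)} applies to any distinct frequencies in $M\cap(0,\pi)$.\bigskip

\noindent
\emph{Example 2: A hidden period.}\medskip

\noindent
Let $(\varepsilon_t)$ be i.i.d.\ symmetric signs, let $\eta$ be uniform on $\{0,1\}$ and independent of them, and put $X_t=\varepsilon_t1\{t+\eta\text{ is even}\}$. This process is ergodic, being a factor of the product of an i.i.d.\ sequence with a cycle of length two. It satisfies Assumption~\ref{ass} because $E[X_0|\mathcal{G}_{-1}]=0$. Since $E|S_n(\theta)|^2=n/2$, the limits in Theorem~\ref{main} are non-degenerate. But
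$$
S_n(\pi-\theta)=(-1)^\eta\,\overline{S_n(\theta)},
$$
so the transforms at $\theta$ and $\pi-\theta$ have the same modulus and are not asymptotically independent. Every set of full measure in $(0,\pi)$ contains two distinct frequencies of this form. Here $\pi\in\Lambda$, with eigenfunction $2X_0^2-1$.

\section{Proofs}\label{se:proofs}

Apart from standard measure theory we use the following three classical results.

\begin{description}
\item[(F1)] If $(c_h\colon h\in\mathbb{Z})$ is a non-negative definite sequence of complex numbers, then $\sum_{|h|<n}(1-|h|/n)c_he^{-\ii h\theta}$ converges for almost every $\theta$. Indeed, by Herglotz's theorem these are the Fej\'er means of a finite measure, and the Fej\'er--Lebesgue theorem for measures applies \citep[Chapter~III, Theorem~8.1]{zygmund}.
\item[(F2)] If the shift is ergodic and $g\in L^1_{\mathbb{C}}(\Omega)$, then $\frac1n\sum_{t=1}^ne^{-\ii t\alpha}U^tg$ converges in $L^1$ to $Eg$ for $\alpha=0$, and to $0$ for $\alpha\notin\Lambda$. For $g\in L^2$ this is von Neumann's ergodic theorem for the unitary operator $e^{-\ii\alpha}U$. It extends to $L^1$ because the averages are contractions there.
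\item[(F3)] If $(\xi_t)$ are real martingale differences with $E\max_{t\leq n}\xi_t^2=o(n)$, and $\frac1n\sum_{t=1}^n\xi_t^2$ converges in $L^1$ to a constant $\sigma^2$, then $\frac1{\sqrt n}\sum_{t=1}^n\xi_t\stackrel{d}{\to}\mathcal{N}(0,\sigma^2)$. See \citet[Theorem~2.3]{mcleish}; the case $\sigma=0$ is immediate from orthogonality.
\end{description}

\subsection{Preliminary lemmas}

The assumptions of Theorem~\ref{main} are in force from now on. Let $\mathcal{D}$ be the closed subspace of $L^2_H(\Omega)$ formed by the $\mathcal{G}_0$-measurable $D$ with $E[D|\mathcal{G}_{-1}]=0$. For $D\in\mathcal{D}$ the sequence $(U^tD)$ consists of martingale differences.

\begin{Lemma}\label{le1}
For $Y\in L^2_H(\Omega)$ and $D\in\mathcal{D}$ we have
\begin{description}
\item[(a)] $|U^{-j}Y-e^{-\ii j\theta}Y|_\theta=0$ for all $\theta$ and $j\geq0$;
\item[(b)] $\Var(A_n^\theta D)=\Var(D)$ and $\nu_2(A_n^\theta D)=\nu_2(D)=|D|_\theta$ for all $\theta$ and $n$;
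\item[(c)] $\int_{-\pi}^\pi|Y|_\theta^2\,d\theta\leq2\pi\nu_2(Y)^2=\int_{-\pi}^\pi\nu_2(A_n^\theta Y)^2d\theta$ for all $n$.
\end{description}
\end{Lemma}

\begin{proof}
In $A_n^\theta(U^{-j}Y-e^{-\ii j\theta}Y)$ all but at most $2j$ terms cancel, so its norm is at most $2j\nu_2(Y)/\sqrt n$. This gives {\bf (a)}. Part {\bf (b)} holds because $E[U^tD\otimes U^sD]=0$ for $s\neq t$. For {\bf (c)}, the sequence $c_h=E\langle U^hY,Y\rangle$ is non-negative definite and
$$
\nu_2(A_n^\theta Y)^2=\sum_{|h|<n}\Big(1-\frac{|h|}{n}\Big)c_he^{-\ii h\theta}.
$$
These functions have integral $2\pi c_0=2\pi\nu_2(Y)^2$. By {\bf (F1)} they converge almost everywhere, necessarily to $|Y|_\theta^2$, and Fatou's lemma applies.
\end{proof}

The next lemma is the main step.

\begin{Lemma}\label{le2}
The set $M$ in \eqref{M} has full measure. For every $\theta\in M$ there is a $D_\theta\in\mathcal{D}$ with $|X_0-D_\theta|_\theta=0$.
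\end{Lemma}

\begin{proof}
Assumption~\ref{ass} and reverse martingale convergence give $\nu_2(R_m)\to0$. Hence, by Lemma~\ref{le1}(c),
$$
\int_{-\pi}^\pi\inf_m|R_m|_\theta^2\,d\theta\leq2\pi\inf_m\nu_2(R_m)^2=0.
$$
As $\Lambda$ is countable, $M$ has full measure.

Put $d_j=E[X_j|\mathcal{G}_0]-E[X_j|\mathcal{G}_{-1}]\in\mathcal{D}$. Then $U^{-j}d_j=R_j-R_{j+1}$, and so
\begin{equation}\label{dec}
X_0=\sum_{j=0}^{m-1}U^{-j}d_j+R_m.
\end{equation}
Fix $\theta\in M$. By Lemma~\ref{le1}(a) the element $\sum_{j=0}^{m-1}e^{-\ii j\theta}d_j$ of $\mathcal{D}$ is at $|\cdot|_\theta$-distance $|R_m|_\theta$ from $X_0$. Thus there are $D_k\in\mathcal{D}$ with $|X_0-D_k|_\theta\to0$. On $\mathcal{D}$ the seminorm $|\cdot|_\theta$ equals $\nu_2$, so $(D_k)$ is a Cauchy sequence in $L^2_H(\Omega)$. Its limit $D_\theta\in\mathcal{D}$ satisfies $|X_0-D_\theta|_\theta\leq|X_0-D_k|_\theta+\nu_2(D_k-D_\theta)\to0$.
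\end{proof}

\subsection{The martingale case}

\begin{Lemma}\label{le3}
Let $D_1,\ldots,D_r\in\mathcal{D}$. Suppose that $2\theta_j\notin\Lambda$ for all $j$, and $\theta_j\pm\theta_k\notin\Lambda$ for $j\neq k$. Then $(A_n^{\theta_j}D_j\colon j\leq r)\stackrel{d}{\to}(N_j\colon j\leq r)$ in $H^r$, where the $N_j\sim\mathcal{CN}_H(0,\Var(D_j))$ are independent.
\end{Lemma}

\begin{proof}
Each component is tight, because its covariance operator does not depend on $n$. In detail, given $D\in\mathcal{D}$ and an orthonormal basis $(v_k)$, choose $0<a_k\uparrow\infty$ such that $q(x)=\sum_ka_k|\langle x,v_k\rangle|^2$ satisfies $Eq(D)<\infty$. The sets $\{q\leq c\}$ are compact, and $P(q(A_n^\theta D)>c)\leq Eq(D)/c$ by Lemma~\ref{le1}(b).

It remains to identify the limits of the real linear functionals. Fix $u_1,\ldots,u_r\in H$, and set $w_j=\langle D_j,u_j\rangle$, $z_t=\sum_je^{-\ii t\theta_j}U^tw_j$ and $\xi_t=\re\,z_t$. The $\xi_t$ are martingale differences, and
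$$
\re\sum_{j}\langle A_n^{\theta_j}D_j,u_j\rangle=\frac1{\sqrt n}\sum_{t=1}^n\xi_t.
$$
From $2\xi_t^2=|z_t|^2+\re(z_t^2)$ we get
$$
2\xi_t^2=\re\sum_{j,k}\Big(e^{-\ii t(\theta_j-\theta_k)}U^t(w_j\overline{w_k})+e^{-\ii t(\theta_j+\theta_k)}U^t(w_jw_k)\Big).
$$
On averaging over $t$, {\bf (F2)} removes all terms except the $U^t|w_j|^2$. Hence $\frac1n\sum_{t=1}^n\xi_t^2\to\sigma^2=\frac12\sum_jE|w_j|^2$ in $L^1$. Moreover $\xi_t^2\leq U^tg$ for the integrable function $g=(\sum_j|w_j|)^2$. So $E\max_{t\leq n}\xi_t^2\leq c+nE[g1\{g>c\}]$ for every $c>0$, and therefore $E\max_{t\leq n}\xi_t^2=o(n)$. By {\bf (F3)} the limit law is $\mathcal{N}(0,\sigma^2)$, which is the law of $\re\sum_j\langle N_j,u_j\rangle$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
For $\theta\in M$ take $D_\theta$ from Lemma~\ref{le2} and define $2\pi\mathcal{F}_\theta=\Var(D_\theta)$. This operator is self-adjoint, non-negative definite and of finite trace. We have
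\begin{equation}\label{approx}
\nu_2\big(S_n(\theta)/\sqrt n-A_n^\theta D_\theta\big)\to0,
\end{equation}
so the CLT and {\bf (IV)} follow from Lemma~\ref{le3}.

The identity $Y\otimes Y-Z\otimes Z=(Y-Z)\otimes Y+Z\otimes(Y-Z)$ shows that
$$
\|\Var(Y)-\Var(Z)\|_{\mathcal{T}}\leq\nu_2(Y-Z)\big(\nu_2(Y)+\nu_2(Z)\big).
$$
Together with \eqref{approx} and Lemma~\ref{le1}(b) this proves {\bf (I)}. Taking traces gives {\bf (II)}.

For {\bf (III)} let $V_n(\theta)=\Var(A_n^\theta X_0)=\sum_{|h|<n}(1-|h|/n)C_he^{-\ii h\theta}$. Then
\begin{equation}\label{coef}
\frac1{2\pi}\int_{-\pi}^\pi V_n(\theta)e^{\ii h\theta}d\theta=\Big(1-\frac{|h|}{n}\Big)C_h,\qquad n>|h|.
\end{equation}
By {\bf (I)}, $V_n(\theta)\to2\pi\mathcal{F}_\theta$ almost everywhere; in particular $\theta\mapsto\mathcal{F}_\theta$ is strongly measurable. Since $A_n^\theta$ commutes with $U$ and $\nu_2(d_j)\leq\nu_2(X_0)$, relation \eqref{dec} and Lemma~\ref{le1}(b) give, for every $m$,
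$$
\|V_n(\theta)\|_{\mathcal{T}}=\nu_2(A_n^\theta X_0)^2\leq2m^2\nu_2(X_0)^2+2\nu_2(A_n^\theta R_m)^2.
$$
The first term on the right is constant. By Lemma~\ref{le1}(c) the second has integral $4\pi\nu_2(R_m)^2$, which does not depend on $n$ and tends to $0$ as $m\to\infty$. The functions $\|V_n(\cdot)\|_{\mathcal{T}}$ are thus uniformly integrable, and Vitali's convergence theorem allows us to let $n\to\infty$ in \eqref{coef}. This proves {\bf (III)}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barrera and Peligrad(2016)]{bp} {\sc Barrera, D. and Peligrad, M.} (2016). {\it Quenched limit theorems for Fourier transforms and periodogram.} Bernoulli, 22, 275--301.

\bibitem[Bj\"orklund(2026)]{bj} {\sc Bj\"orklund, M.} (2026). {\it Completely positive entropy and Fourier central limit theorems for stationary random measures.} Preprint, arXiv:2608.22342.

\bibitem[Bosq(2000)]{bosq} {\sc Bosq, D.} (2000). {\it Linear Processes in Function Spaces.} Springer, New York.

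\bibitem[Cerovecki and H\"ormann(2015)]{ch} {\sc Cerovecki, C. and H\"ormann, S.} (2015). {\it On the CLT for discrete Fourier transforms of functional time series.} Preprint, arXiv:1506.00970. (Our references and remarks concern the 2015 version.)

\bibitem[Cohen and Conze(2013a)]{cca} {\sc Cohen, G. and Conze, J.-P.} (2013a). {\it The CLT for rotated ergodic sums and related processes.} Discrete and Continuous Dynamical Systems, 33, 3981--4002.

\bibitem[Cohen and Conze(2013b)]{ccb} {\sc Cohen, G. and Conze, J.-P.} (2013b). {\it Central limit theorem for commutative semigroups of toral endomorphisms.} Preprint, arXiv:1304.4556.

\bibitem[Gordin(1969)]{gordin} {\sc Gordin, M.I.} (1969). {\it The central limit theorem for stationary processes.} Soviet Mathematics Doklady, 10, 1174--1176.

\bibitem[McLeish(1974)]{mcleish} {\sc McLeish, D.L.} (1974). {\it Dependent central limit theorems and invariance principles.} The Annals of Probability, 2, 620--628.

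\bibitem[Panaretos and Tavakoli(2013)]{pt} {\sc Panaretos, V.M. and Tavakoli, S.} (2013). {\it Fourier analysis of stationary time series in function space.} The Annals of Statistics, 41, 568--603.

\bibitem[Peligrad and Wu(2010)]{pw} {\sc Peligrad, M. and Wu, W.B.} (2010). {\it Central limit theorem for Fourier transforms of stationary processes.} The Annals of Probability, 38, 2009--2022.

\bibitem[Peligrad and Zhang(2019)]{pz} {\sc Peligrad, M. and Zhang, N.} (2019). {\it Central limit theorem for Fourier transform and periodogram of random fields.} Bernoulli, 25, 499--520.

\bibitem[Wu(2005)]{wu} {\sc Wu, W.B.} (2005). {\it Fourier transforms of stationary processes.} Proceedings of the American Mathematical Society, 133, 285--293.

\bibitem[Zhao and Woodroofe(2008)]{zw} {\sc Zhao, O. and Woodroofe, M.} (2008). {\it On martingale approximations.} The Annals of Applied Probability, 18, 1831--1847.

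\bibitem[Zygmund(2002)]{zygmund} {\sc Zygmund, A.} (2002). {\it Trigonometric Series}, Vol.~I, third edition. Cambridge University Press, Cambridge.

\end{thebibliography}

\end{document}
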